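# Slow relaxation of the batch majority game at small load

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stationary states of the majority game are the local minima of a Hopfield-like energy. We ask how many rounds the agents need to reach them. We treat the batch game with $N$ agents, $p=\alpha N$ resources and two random strategies per agent, started without bias. For small fixed $\alpha$, random initial scores and $N\to\infty$, the average play first becomes approximately stationary after $\exp\Theta(\alpha^{-1/2})$ rounds. For $p\sim N^\gamma$ with $0<\gamma<1$, the play stays away from stationarity for a time stretched-exponential in $N$, although sequential improving moves stop after $O(N^2)$ steps. For opposite strategies, $p\to\infty$ and $N\ge p^5$, the freezing time is $\exp[(3/4+o(1))\,p/\ln p]$. These statements hold with probability tending to one and cover fictitious play.

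## 1. Introduction

An equilibrium describes a population of adaptive agents only if the agents have time to find it. In models with random interactions the relevant time is that of a typical sample, and a static calculation does not reveal it.

The majority game of Kozłowski and Marsili [1] is a natural place to study this time. Each agent keeps a cumulative score for each strategy and is rewarded for siding with the majority. In [1] the stationary states are identified with the minima of a Hopfield-type hamiltonian and analysed by replica and annealed calculations, with the agents expected to freeze in the long run. Long waits between switches are reported in the simulations, but the time scale is not estimated.

When the agents account for their own impact, the dynamics is fictitious play in a potential game. It then converges to the set of equilibria [2]. In continuous time the convergence is generically exponential, with constants that depend on the game [3]. On the other hand, Panageas et al. [4] constructed two-player potential games on which it needs exponentially many rounds. Anagnostides et al. [5] extended this to regularised learning and obtained a doubly exponential bound for fictitious play with many players. These lower bounds use payoffs designed to lead the players along one long path. I know of no published superpolynomial lower bound for a typical sample of a random potential game.

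Here we prove such bounds for the majority game with its usual random strategies and a small number of resources per agent. They limit any quantitative version of the freezing picture of [1]. The scores are governed by one vector, the sum of all past aggregate actions. Its direction turns at a rate of order $\sqrt\alpha$ per unit of $\ln t$, and at fixed small $\alpha$ it must turn through a finite angle before the play can be stationary.

Several ingredients are borrowed. The logarithmic clock of fictitious play is classical [6]. We use approximate subgradients as in [7], and we control lattice effects by the least common denominator method of [8]. The cubic instability of section 6 is the kurtosis mechanism of independent component analysis [9].

Section 2 defines the model and section 3 states the results. Section 4 describes the dynamics through a random convex function. Section 5 bounds the relaxation time, and section 6 finds sharp asymptotics for few resources. We end with a discussion of what remains open.

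## 2. The definition of the model

Agent $i=1,\dots,N$ has two strategies $a_{i\pm}\in\{\pm1\}^p$. The pairs $(a^\mu_{i+},a^\mu_{i-})$ are independent, each entry is a fair sign, and the two entries agree with probability $g\in[0,1)$. Put
$$\xi_i=\frac{a_{i+}-a_{i-}}2,\qquad \Omega=\sum_i\frac{a_{i+}+a_{i-}}2,\qquad \rho=1-g,\qquad R=\sqrt{2\rho/\pi}.$$
A profile $m\in[-1,1]^N$ has aggregate action $A(m)=\Omega+\sum_im_i\xi_i$. We write $\hat A=A/N$ and $A(t)=A(m(t))$.

In the batch game of [1], with learning rate one, the score differences obey
$$y_i(t+1)=y_i(t)+h_i(m(t)),\qquad h_i(m)=\frac{\xi_i\cdot A(m)-\eta|\xi_i|^2m_i}{p},\tag{1}$$
where $\eta\in[0,1]$. The agents follow the *sign rule* $m_i(t)=\operatorname{sign}y_i(t)$. The case $\eta=1$ is fictitious play.

Throughout, $|y_i(0)|\le K$ for a constant $K$, and the first profile $m(0)\in\{\pm1\}^N$ is independent of the strategies. This is what we mean by an unbiased start.

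Most of the argument only needs
$$|y_i(t)|-m_i(t)y_i(t)\le K\sqrt t\qquad(t\ge1).\tag{2}$$
We call such a rule *admissible*. The sign rule is admissible with any tie-breaking. So are the logit mixed strategies $m_i=\tanh(\Gamma_ty_i)$ with $\Gamma_t\ge1/(K\sqrt t)$, for which $A$ is the expected aggregate action.

We write $|\cdot|$ and $|\cdot|_q$ for the Euclidean and $\ell^q$ norms, $P_v$ for the projection orthogonal to $v$, and $L=\ln p$. Always $p\to\infty$, and $\alpha=p/N$ is below a small constant. Unless stated otherwise, $c,C>0$ depend only on $g$ and $K$. "With high probability" (w.h.p.) means with probability tending to one.

## 3. Stationary states

A profile is stationary when $m_i=\operatorname{sign}h_i(m)$ for every $i$ with $h_i(m)\ne0$. We measure the violation of this condition by
$$r_\eta(m)=\frac1N\sum_i\big(|h_i(m)|-m_ih_i(m)\big).$$
For $\eta=1$ this is the mean gain from a best unilateral deviation, the payoff being $a_{is}\cdot A/p$.

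Let $\bar m(t)=t^{-1}\sum_{t'<t}m(t')$. The *relaxation time* $T_\kappa$ is the first $t\ge2$ with $r_\eta(\bar m(t))\le\kappa$. The *freezing time* $T_{\rm f}\le\infty$ is the first round from which $m(t)$ is constant. By (1) and (2), a frozen profile has $r_\eta=0$.

The first result concerns the thermodynamic limit studied in [1].

**Theorem 1.** *Let the agents use the sign rule. Let the initial scores be independent of each other and of the strategies, with a common bounded density on $[-K,K]$. There is $\kappa_0=\kappa_0(g,K)>0$ with the following property. For every $\kappa\in(0,\kappa_0)$, every $\eta\in[0,1]$ and every fixed $0<\alpha<\alpha_0(g,K,\kappa)$, if $N\to\infty$ and $p/N\to\alpha$, then w.h.p.*
$$\exp\big(c/\sqrt\alpha\big)\le T_\kappa\le\exp\big(C/(\kappa\sqrt\alpha)\big).$$
*Moreover $r_\eta(m(t))\ge\kappa_0$ for $2\le t\le\exp(c/\sqrt\alpha)$.*

When the load vanishes with $N$, the lower bound grows with the size of the system.

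**Theorem 2.** *Let $p/N\to0$ and $p\ge N^\gamma$ for some fixed $\gamma>0$. Put*
$$M=\min\big\{(N/p)^{1/3},\ \sqrt p/\ln p\big\}.$$
*W.h.p., for every $\eta\in[0,1]$ and every admissible rule,*
$$r_\eta(m(t))\ge\kappa_0\quad\text{and}\quad r_\eta(\bar m(t))\ge\kappa_0\qquad\text{for }2\le t\le e^{cM}.$$
*In particular $T_{\rm f}>e^{cM}$.*

This bound is superpolynomial whenever $N^\gamma\le p\ll N/\ln^3N$. It equals $\exp(cN^{1/5}/\ln N)$ at $p\sim N^{2/5}$.

Stationary states are nevertheless easy to find. If agents with $m_ih_i<0$ switch one at a time, every switch increases the integer $|A|^2$. This integer is at most $CN^2$ by Lemma 1(a) below.

For few resources we obtain the constant in the exponent. Let
$$\Psi(x)=\frac{\sqrt\pi\,\operatorname{erf}x}{2x}-g-\rho e^{-x^2}=\Big(\frac23-g\Big)x^2+O(x^4).$$
For $g<2/3$ let $x_*\le\infty$ be its first positive zero, and put $b_*=\rho\operatorname{erf}x_*$. The equation $\Psi=0$ is the retrieval equation of [1] at $\alpha=0$. For $g=0$ we have $x_*=\infty$.

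**Theorem 3.** *Let $g<2/3$, $p\to\infty$ and $N\ge p^5$, with any $\eta\in[0,1]$ and any admissible rule. Fix $b\in(0,b_*)$ and let $T(b)$ be the first round with $\max_\mu|A^\mu(t)|\ge bN$. Then $T_{\rm f}\ge T(b)$ w.h.p., and in probability*
$$\ln T(b)=(1+o(1))\,\frac{3(1-g)}{2(2-3g)}\,\frac p{\ln p}.$$
*For $g=0$ and the sign rule, also $\ln T_{\rm f}=(3/4+o(1))\,p/\ln p$.*

## 4. Convex approach to the dynamics

Put $V(t)=\sum_{t'<t}A(t')$ and $v(t)=V(t)/|V(t)|$. By (1),
$$|y_i(t)-\xi_i\cdot V(t)/p|\le t+K.\tag{3}$$
Let $\xi$ be an independent copy of $\xi_1$ and define
$$f_N(v)=\max_m\hat A(m)\cdot v=\frac1N\Big(\Omega\cdot v+\sum_i|\xi_i\cdot v|\Big),\qquad f(v)=\mathbb E|\xi\cdot v|.$$
The *defect* of a profile $m$ in a unit direction $v$ is
$$\delta=f_N(v)-\hat A(m)\cdot v=\frac1N\sum_i\big(|\xi_i\cdot v|-m_i\,\xi_i\cdot v\big)\ge0.$$

Let $G$ be a standard Gaussian. The Berry–Esseen theorem, in its uniform and $L^1$ forms [10], gives
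$$\mathbb P(|\xi\cdot v|\le\theta)\le C(\theta+|v|_\infty)\qquad(|v|=1),\tag{4}$$
$$\Big|\mathbb E|x+\xi\cdot v|-\mathbb E\big|x+\sqrt\rho\,|v|G\big|\Big|\le C|v|_3^3/|v|^2\qquad(x\in\mathbb R,\ v\neq0).\tag{5}$$

### 4.1. Fluctuations

With $\operatorname{sgn}0=0$, set
$$n(v)=\frac1N\Big(\Omega+\sum_i\xi_i\operatorname{sgn}(\xi_i\cdot v)\Big)-\mathbb E\,\xi\operatorname{sgn}(\xi\cdot v).$$
Then $f_N(v)-f(v)=n(v)\cdot v$, and the increment of $f_N-f$ along a segment is the line integral of $n$. Let $X$ be the matrix with rows $\xi_i$.

**Lemma 1.** *Fix $\varepsilon\in(0,1/2)$. W.h.p. the following hold.*

*(a) $\|X\|_{\rm op}\le C\sqrt N$. For all sets $I$ of agents and all signs,*
$$\Big|\sum_{i\in I}\pm\xi_i\Big|\le C\sqrt{p|I|}+C|I|\sqrt{\ln(eN/|I|)}.$$

*(b) The fraction of the $\xi_i$ in any half-space or slab differs from its probability by at most $C\sqrt\alpha$.*

*(c) $|n(v)|\le C\sqrt\alpha$ for all $v$. If $|v|=1$, $|v|_\infty\le\varepsilon$ and $|v'-v|\le\varepsilon$, then*
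$$|n(v')-n(v)|\le C\varepsilon^{1/6}\sqrt\alpha+C\alpha\ln^2(1/\alpha).$$

*Proof.* Part (a) follows from Hoeffding's inequality and a union bound over nets of the spheres, sets and signs. The same argument gives $\mathbb E\|X\|_{\rm op}^2\le CN$.

We use the following standard bound [11]. For a class of sets of VC dimension $O(p)$, each of probability at most $q$,
$$\mathbb E\sup|\mathbb P_N-\mathbb P|\le C\sqrt{\alpha q\ln(e/q)}+C\alpha\ln(1/\alpha),\tag{6}$$
where $\mathbb P_N$ is the empirical measure. Taking $q=1$ and applying the bounded differences inequality proves (b).

For (c), note first that $|\Omega|/N\le2\sqrt\alpha$ w.h.p. Test the rest of $n$ against a unit vector $e$, and clip $\xi\cdot e$ at $\pm\theta_0$, where $\theta_0=C\sqrt{\ln(1/\alpha)}$. By (a), clipping changes the empirical mean by at most
$$\frac1N\max_{I,\pm}\Big(\Big|\sum_{i\in I}\pm\xi_i\Big|-\theta_0|I|\Big)\le C\alpha\sqrt{\ln(1/\alpha)}.$$
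It changes the expectation by at most $\alpha$. The clipped variable equals
$$\int_0^{\theta_0}\big(\mathbf 1\{\xi\cdot e>\theta\}-\mathbf 1\{\xi\cdot e<-\theta\}\big)\,d\theta.$$

By (4) and Chebyshev's inequality, $\operatorname{sgn}\xi\cdot v$ and $\operatorname{sgn}\xi\cdot v'$ differ with probability at most $q=C\sqrt\varepsilon$. Consider the events that prescribe two different values for these signs and require $\pm\xi\cdot e>\theta$. They form a class of VC dimension $O(p)$, with probabilities at most $\min(q,e^{-\theta^2/2})$. Integrating (6) over $\theta$ bounds the expected supremum of the clipped process by $Cq^{1/3}\sqrt\alpha+C\alpha\ln^2(1/\alpha)$. The case $q=1$ treats $n(v)$ itself.

Each summand is bounded by $2|\xi_i\cdot e|$. The Efron–Stein inequality therefore bounds the variance of these suprema by $C\,\mathbb E\|X\|_{\rm op}^2/N^2=o(\alpha)$. ∎

We draw two consequences. Let $\delta_t$ be the defect of $m(t)$ in the direction $v(t)$, and put $x_i=\xi_i\cdot V(t)/p$. By (2) and (3), the quantity $|x_i|-m_ix_i$ is at most $2K\sqrt t$ if $|x_i|\ge2(t+K)$, and at most $4(t+K)$ otherwise. Also
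$$|V(t+1)|\ge|V(t)|+N\big(f_N(v(t))-\delta_t\big).\tag{7}$$
A fourth moment bound gives $f\ge c$ on the unit sphere, so $f_N\ge c$ there. Finally $|V(1)|\sim\sqrt{Np}$ w.h.p. Induction, with (4) and Lemma 1, now yields $\delta_1\le C\sqrt\alpha$ and, for $t\ge2$,
$$cNt\le|V(t)|\le CNt,\qquad\delta_t\le C\alpha\big(t^{-1/2}+\sqrt\alpha+|v(t)|_\infty\big).\tag{8}$$

Next let $m$ be any profile with $|\hat A(m)|\ge c$. Let $v$ be the direction of $A(m)$ and $\delta$ the defect of $m$ in that direction. Separating the agents with $|\xi_i\cdot A|<2p$ in the same way gives
$$r_0(m)=|\hat A|\,\delta/\alpha,\qquad r_0\le2r_\eta+C(\sqrt\alpha+|v|_\infty),\qquad r_\eta\le2r_0+C(\sqrt\alpha+|v|_\infty).\tag{9}$$

### 4.2. The averaged function

The function $f$ has kinks, because $\xi$ lives on a lattice. We separate them from its smooth part. Let $\phi(x)=g+\rho\cos x$ and $\Phi(x)=\prod_\mu\phi(x_\mu)$. Write $\|x\|$ for the Euclidean distance from $x$ to the vectors with coordinates in $\pi\mathbb Z$. Then
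$$|\Phi(x)|\le e^{-c\|x\|^2},\qquad f(v)=\frac2\pi\int_0^\infty\frac{1-\Phi(kv)}{k^2}\,dk.$$
Call $v$ *spread* if $1/2\le|v|\le2$ and at least $p/10$ of its coordinates satisfy $1/2\le\sqrt p\,|v_\mu|\le3$. With $k_1=\sqrt p/2$, define
$$f_0(v)=R|v|+\frac2\pi\int_0^{k_1}\frac{e^{-\rho k^2|v|^2/2}-\Phi(kv)}{k^2}\,dk.$$

**Lemma 2.** *Let $v$ be spread.*

*(a) The Hessian of $f_0-R|\cdot|$ at $v$ has operator norm at most $C|v|_\infty^2$.*

*(b) If $|v|=1$, then $\partial_\mu f_0(v)=\lambda v_\mu+\beta v_\mu^3+O(|v_\mu|^5)$. Here $\lambda$ and $\beta$ do not depend on $\mu$, and*
$$\lambda=R+O(|v|_\infty^2),\qquad\beta=R\beta_0+O(|v|_\infty^2),\qquad\beta_0=\frac{2-3g}{6(1-g)}.$$

*(c) If $Q\ge k_1$ and $\|kv\|\ge L/2$ for $k_1\le k<Q$, then $|f(v)-f_0(v)|\le CL/Q^2+e^{-cL^2}$.*

*Proof.* Put $\phi_0(x)=e^{-\rho x^2/2}$. For $k\le k_1$, spreadness gives $\|kv\|\ge ck$. It also bounds by $Ce^{-ck^2}$ any product over $\mu$ of factors $\phi(kv_\mu)$ or $\phi_0(kv_\mu)$ with at most three factors omitted. Moreover $|\phi'|,|\phi_0'|\le|x|$, and the $j$-th derivative of $\phi-\phi_0$ is $O(|x|^{4-j})$ for $j=0,1,2$.

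Replace the factors one at a time. The Hessians of $\Phi$ and $\prod\phi_0$ at $kv$ then differ, in entry $(\mu,\nu)$, by at most
$$C|v|_\infty^2(1+k)^6e^{-ck^2}\big(\mathbf 1_{\mu=\nu}+|v_\mu v_\nu|\big).$$
Integration proves (a).

For unit $v$ the same replacement gives $|\Phi(kv)-e^{-\rho k^2/2}|\le Ck^4|v|_\infty^2e^{-ck^2}$. Differentiate $f_0$ and insert
$$\rho\sin x=\phi(x)\big[\rho x+\tfrac16\rho(3\rho-1)x^3\big]+O(|x|^5),$$
which holds for all real $x$. This gives (b) with
$$\lambda=\frac{2\rho}\pi\int_0^{k_1}\Phi(kv)\,dk+O(e^{-cp}),\qquad\beta=\frac{\rho(3\rho-1)}{3\pi}\int_0^{k_1}k^2\Phi(kv)\,dk.$$

For (c) it suffices to bound $\int_{k_1}^\infty|\Phi(kv)|k^{-2}dk$. Frequencies with $\|kv\|\ge L/4$ contribute at most $e^{-cL^2}$. The others are at least $Q$. The difference $d\geq0$ of two of them has $\|dv\|<L/2$, so $d\le CL$ or $d\ge Q$. They are therefore covered by intervals of length $CL$, the $j$-th of which starts at or after $jQ$. ∎

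Let $m$ have defect $\delta$ in the unit direction $v$. Suppose the ball of radius $\theta$ about $v$ consists of spread vectors. Suppose also that on this ball $|f-f_0|\le U$ and $|n-n_0|\le\nu$, for some vector $n_0$. For $|e|=\theta$ we have
$$\hat A(m)\cdot e\le f_N(v+e)-f_N(v)+\delta.$$
Expanding $f_0$ to second order and maximising over $e$ gives our basic estimate,
$$\big|\hat A(m)-\nabla f_0(v)-n_0\big|\le\nu+C\theta+(2U+\delta)/\theta.\tag{10}$$

### 4.3. The initial direction

The variables $z_\mu=A^\mu(0)/\sqrt N$ are independent normalised sums of $N$ fair signs. Put
$$v_0=v(1)=z/|z|,\qquad B=\{\mu:1\le z_\mu\le2\},\qquad u_\mu(s)=\frac{z_\mu}{\sqrt{p-2sz_\mu^2}}.$$
W.h.p. $|z|^2\sim p$, $|z|_\infty^2\le3L$ and $|B|\ge p/8$. Hence a ball of small constant radius about $v_0$ consists of spread vectors. Below, powers of vectors are taken coordinatewise, and the subscript $B$ denotes restriction to $B$.

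**Lemma 3.** *W.h.p., for all $0\le s\le p/100$ and all real $k,j$ with $|k|+|j|\le\min(c\sqrt{Np},e^{\sqrt p})$,*
$$\big\|k\,u_B(s)+jp\,u_B(s)^3\big\|\ge c\min(|k|+|j|,\sqrt p).$$

*Proof.* Put $l=(|k|+|j|)/\sqrt p$ and $H(y)=(ky+jy^3)/\sqrt p$. The square of the left side is the sum of the independent terms $\mathbf 1\{\mu\in B\}\,\|H(\sqrt p\,u_\mu)\|^2$. Each is at most $C\min(1,l)^2$.

If $z_\mu$ were Gaussian, each term would have mean at least
$$c\int_{1.1}^2\sin^2H(y)\,dy\ge c\min(1,l)^2.$$
The last inequality follows from equivalence of norms for small $l$, from van der Corput's lemma for large $l$, and from compactness in between.

As a function of $z_\mu$, the term has total variation at most $C(1+l)\min(1,l)^2$. By Berry–Esseen, the lower bound on the mean persists for the true $z_\mu$ when $l\le c\sqrt N$. Hoeffding's inequality now gives the claim for fixed $(s,k,j)$ with probability $1-e^{-cp}$. For small $l$ the claim is homogeneous in $(k,j)$, so a union bound over a grid of $e^{O(\sqrt p)}$ points completes the proof. ∎

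## 5. Time of relaxation

In this section $p\ge N^\gamma$. Let
$$d=\frac1N\Big(\Omega+\sum_i\xi_i\operatorname{sgn}(\xi_i\cdot v_0)\Big),\qquad\sigma=|P_{v_0}d|.$$
Thus $\sigma$ is the force turning the initial direction. Its lower bound needs some care, since $v_0$ depends on the strategies.

**Lemma 4.** *W.h.p. $\sigma\ge c\sqrt\alpha$.*

*Proof.* Relabel the strategies so that $m_i(0)=1$ for all $i$. Group the agents in pairs, and let $\mathcal G$ be generated by the sums $a_{2j-1,+}+a_{2j,+}$. If $N$ is odd, include $a_{N,+}$ in $\mathcal G$ and treat that agent as a separate group. Then $v_0$ is $\mathcal G$-measurable. We have $Nd=\sum_jW_j$, where the contributions $W_j$ of the groups are independent given $\mathcal G$.

By (4) and Lemma 1(b), each sign of $\xi_i\cdot v_0$ occurs at least $N/3$ times. These signs are exchangeable, so w.h.p. at least $N/10$ pairs contain both signs. For such a pair, $W_j$ equals $a_{2j-1,+}+a_{2j,-}$ or $a_{2j-1,-}+a_{2j,+}$.

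Given $\mathcal G$, each of these two vectors has independent coordinates. W.h.p. every pair sum vanishes in at least $p/3$ coordinates, and in each such coordinate the values $2$ and $-2$ both have probability $\rho/2$. Hence w.h.p., for all $j$, both vectors are at squared distance at least $cp$ from $\mathbb E[W_j|\mathcal G]$. It follows that w.h.p.
$$\sum_j\operatorname{tr}\operatorname{Cov}(W_j|\mathcal G)\ge cpN.$$

Let $Y$ be the matrix of all $2N$ strategies. For every unit $e$ we have $\sum_j(W_j\cdot e)^2\le C\|Y\|_{\rm op}^2$, and $\mathbb E\|Y\|_{\rm op}^2\le CN$. The direction $v_0$ therefore contributes only $O(N)$, in probability, to the trace. So $\mathbb E[N^2\sigma^2|\mathcal G]\ge cpN$ w.h.p.

Finally, $N\sigma$ is a convex 1-Lipschitz function of $\sum_jW_j$. The same bound and the Efron–Stein inequality give $\mathbb E\operatorname{Var}(N\sigma|\mathcal G)\le CN$. Since $p\to\infty$, the lemma follows. ∎

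At fixed load we also need to know that no crowd forms in a bounded number of rounds.

**Lemma 5.** *In the setting of Theorem 1, $|A(t)|_\infty/N\to0$ in probability for every fixed $t$.*

*Proof.* Resolve ties in favour of $+1$; the next estimate shows that they have probability zero. Condition on the strategies and on all initial scores except $y_i(0)$. The increment $y_i(t)-y_i(0)$ is then determined by the first $t$ choices of agent $i$, so it takes at most $2^t$ values. Consequently
$$\mathbb P(|y_i(t)|\le\theta)=O(2^t\theta).\tag{11}$$

Let $m^{(\mu)},y^{(\mu)}$ be the dynamics with resource $\mu$ deleted from (1) and the same initial scores. It is independent of the entries for that resource. Hence $\max_\mu|A^\mu(m^{(\mu)}(t))|=o(N)$ w.h.p.

Put $D_t=\max_\mu|m(t)-m^{(\mu)}(t)|/\sqrt N$. Then $D_0=0$ and $|A(t)|_\infty/N\le D_t+o(1)$. Suppose $D_{t'}\to0$ in probability for all $t'<t$. By (1),
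$$\max_\mu\frac{|y(t)-y^{(\mu)}(t)|}{\sqrt N}\le\sum_{t'<t}\Big[\frac{|A(t')|_\infty+1}p+\Big(\frac{\|X\|_{\rm op}^2}p+1\Big)D_{t'}\Big]\to0.$$
For every $\theta>0$, it follows that $D_t^2$ is at most four times the fraction of agents with $|y_i(t)|\le\theta$, plus $o(1)$. By (11), $D_t\to0$ in probability. ∎

### 5.1. Lower bounds

We prove the lower bounds of Theorems 1 and 2 together.

Let $\sqrt\alpha\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a small constant. On the ball $|v-v_0|\le2\varepsilon$, Lemma 3 with $s=j=0$ gives $\|kv\|\ge L$ for $k_1\le k\le c\sqrt p/\varepsilon$. By Lemma 2(c), on this ball we may take
$$U=CL\varepsilon^2/p+e^{-cL^2}.$$
The vector $d$ comes from a profile with zero defect in the direction $v_0$. Apply (10) with $\theta=\varepsilon=\sqrt\alpha$ and $n_0=0$, and then Lemma 2(b). This gives
$$c\sqrt\alpha\le\sigma\le|d-Rv_0|\le C(\sqrt\alpha+L/p).\tag{12}$$

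Fix a small constant $\zeta$. Then choose $\varepsilon_0$, and then $\alpha_0$, so small that Lemma 1(c) gives $|n(v)-n(v_0)|\le\zeta\sigma$ for $|v-v_0|\le2\varepsilon_0$. Define a set $\mathcal N$ of unit vectors as follows.

- For Theorem 1, take $\varepsilon=\varepsilon_0$ and $\mathcal N=\{v:|v-v_0|\le\varepsilon,\ |v|_\infty\le\alpha\}$.
- For Theorem 2, take $\varepsilon=\zeta M\sigma$ and $\mathcal N=\{v:|v-v_0|\le\varepsilon\}$. By (12), $M|d-Rv_0|\to0$ and $M^3\sigma^2\le C$. In particular $\varepsilon\to0$.

In both cases $U\le\zeta^2\sigma^2$ for large $N$, and $\nabla f_0(v)-Rv$ varies by at most $C\zeta\sigma$ on $\mathcal N$. In the first case this vector is $O(\alpha^2)$ by Lemma 2(b). In the second, Lemma 2(a) bounds its variation by $C\varepsilon(\varepsilon^2+L/p)\le C\zeta\sigma$.

Let a profile have defect $\delta\le C\alpha$ in a direction $v\in\mathcal N$. Apply (10) to it with $n_0=n(v_0)$ and $\theta=\zeta\sigma+\sqrt\delta\le\varepsilon$. Do the same for $d$ and subtract:
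$$\big|\hat A-Rv-(d-Rv_0)\big|\le C\zeta\sigma+C\sqrt\delta.$$
Replacing $P_v$ by $P_{v_0}$ changes the projection of $d-Rv_0$ by at most $2\varepsilon|d-Rv_0|\le\sigma/4$. For small $\zeta$ we conclude that
$$\big|\,|P_v\hat A|-\sigma\,\big|\le\sigma/2+C\sqrt\delta.\tag{13}$$

*No profile pointing into $\mathcal N$ is nearly stationary.* Suppose $|\hat A(m)|\ge c$ and the direction $v$ of $A(m)$ lies in $\mathcal N$. Then $P_v\hat A=0$, so (13) forces $\delta\ge c\alpha$. By (9), $r_\eta(m)\ge\kappa_0$ for a constant $\kappa_0>0$.

*The dynamics leaves $\mathcal N$ slowly.* By (7) and (8),
$$|v(t+1)-v(t)|\le C\,|P_{v(t)}\hat A(t)|/t.$$
For $t\ge2$ and $v(t)\in\mathcal N$, (8) and (13) give $|P_{v(t)}\hat A(t)|\le C\sigma$.

Round $t=1$ has a larger defect and is treated directly. By (2) and (3),
$$|m_i(1)-\operatorname{sgn}(\xi_i\cdot v_0)|\le\min\big(2,\ C\sqrt\alpha/|\xi_i\cdot v_0|\big).$$
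For $\theta\ge\sqrt\alpha$, Esseen's concentration inequality [12] and Lemma 3 give
$$\mathbb P(|\xi\cdot v_0|\le\theta)\le C\theta\int_0^{1/\theta}|\Phi(kv_0)|\,dk\le C\theta.$$
By Lemma 1(b), the fraction of agents whose deviation exceeds $l$ is thus at most $\min(1,C\sqrt\alpha/l)$. Apply Lemma 1(a) to these sets and integrate over $0<l<2$. The result is $|\hat A(1)-d|\le C\sqrt\alpha\ln^2(1/\alpha)$.

As long as the earlier directions lie in $\mathcal N$, we therefore have
$$|v(t)-v_0|\le C\sigma\big(\ln^2(1/\alpha)+\ln t\big).$$
For $t\ge2$ and $v(t)\in\mathcal N$, the direction of $A(t)$ is within $C\sigma$ of $v(t)$.

The ratio $\varepsilon/\sigma$ is at least $c/\sqrt\alpha$ in the first case and equals $\zeta M$ in the second. In both it dominates $\ln^2(1/\alpha)$. In the first case the horizon $e^{c/\sqrt\alpha}$ does not grow with $N$, so Lemma 5 supplies the condition on $|\cdot|_\infty$.

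By induction, the directions of $A(t)$ and of $A(\bar m(t))=V(t)/t$ stay in $\mathcal N$ from $t=2$ up to time $e^{c/\sqrt\alpha}$, respectively $e^{cM}$. Both vectors have length at least $cN$. This proves Theorem 2 and the lower bounds of Theorem 1. ∎

### 5.2. Upper bound at fixed load

Up to any fixed horizon, Lemma 5 gives $|v(t)|_\infty\le\alpha$ w.h.p. By (5) and Lemma 1(c), $|f_N(v(t))-R|\le C\sqrt\alpha$.

Put $\ell_t=|V(t)|/(Nt)$. The defect of $\bar m(t)$ in the direction $v(t)$ is $f_N(v(t))-\ell_t\ge0$, so $\ell_t\le R+C\sqrt\alpha$. Inequality (7) reads
$$\ell_{t+1}-\ell_t\ge\frac{f_N(v(t))-\ell_t-\delta_t}{t+1}.$$
Summing (7) also shows that $\ell_{t_1}\ge R-C\sqrt\alpha$ at $t_1=\lceil\alpha^{-1/2}\rceil$.

For $t_1\le t<T_\kappa$, (9) gives $f_N(v(t))-\ell_t\ge c\kappa\alpha$, while (8) gives $\delta_t\le C\alpha^{5/4}$. For small $\alpha$, the quantity $\ell_t$ thus rises by at least $c\kappa\alpha/t$ in each such round. It can rise by only $C\sqrt\alpha$ in total. Hence $\ln(T_\kappa/t_1)\le C/(\kappa\sqrt\alpha)$, which completes the proof of Theorem 1. ∎

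## 6. Time of freezing for few resources

We now prove Theorem 3, so $\sqrt\alpha\le p^{-2}$ and $\beta_0>0$. Relabel the resources so that $|z_1|$ is largest, and assume by symmetry that $z_1>0$. Let $e_1$ be the first basis vector. The subscript $\perp$ denotes the coordinates $\mu\ge2$.

The Berry–Esseen error $N^{-1/2}$ is $o(1/p)$, so the extremes of $z$ have the Gaussian limit law. In particular, w.h.p.
$$z_1^2=(2+o(1))L,\qquad z_1^2-z_\mu^2\ge1/L\quad(\mu\ge2).$$
The curve $u(s)$ solves $u'=u^3$, and $u_1$ blows up at $s_*=p/(2z_1^2)$. For $s\le(1+2L^{-3})s_*$ we have
$$|u_\mu(s)|\le CL\,|u_\mu(0)|\quad(\mu\ge2),\qquad|u_\perp(s)|=1+o(1).\tag{14}$$
The first bound follows from the gap below $z_1^2$. For the second, the coordinates with $z_\mu^2\le L$ change $|u_\perp|^2$ by $O(1/L)$, and w.h.p. there are at most $p^{0.6}$ others.

### 6.1. Growth of the largest coordinate

Let $\lambda_t,\beta_t$ be the coefficients of Lemma 2(b) at $v(t)$. Define positive multiples of $v(t)$ by
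$$w(1)=u(0),\qquad w(t+1)=\frac{|w(t)|\,V(t+1)}{|V(t)|+N\lambda_t}.$$
Then
$$w(t+1)=w(t)+\Delta_t\big[w(t)^3+O(w_1^5)\,e_1+F(t)\big],\qquad\Delta_t=\frac{N\beta_t}{|w(t)|^2\,(|V(t)|+N\lambda_t)}.\tag{15}$$
Up to a bounded factor, $F(t)$ consists of $\hat A(t)-\nabla f_0(v(t))$ and the quintic remainders for $\mu\ge2$.

Put $s_t=\sum_{1\le t'<t}\Delta_{t'}$ and fix a small $b_0>0$. Let $t_*$ be the first round at which one of the following fails:
$$|w_1(t)|\le b_0,\qquad s_t\le(1+L^{-3})s_*,\qquad|w_\perp(t)-u_\perp(s_t)|\le p^{-0.9}.\tag{16}$$
Before $t_*$, a neighbourhood of $v(t)$ consists of spread vectors. Also $|w|^2=1+O(b_0^2)$, and (10) gives $\hat A(t)=Rv(t)+O(b_0^2)$. Hence
$$\Delta_t=\beta_0\big(1+O(b_0^2)\big)/t.\tag{17}$$
In particular $t_*$ is finite.

The kinks of $f$ could deflect the trajectory. The next lemma shows that it passes them too quickly for this to matter.

**Lemma 6.** *W.h.p. $\sum_{t<t_*}\Delta_t|F(t)|\le CL^6/p$.*

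*Proof.* Let
$$Q_t=\min\Big(p^2,\ \inf\{k\ge\sqrt p/4:\|kw_B(t)\|\le L\}\Big).$$
By Lemma 3 and (16), $Q_t\ge Q_0:=c_0p^{1.4}$ for a small constant $c_0$. On the ball of radius $\theta=1/Q_t$ about $v(t)$, Lemma 2(c) applies with $Q=Q_t/2$. So (8), (10) and (14) give
$$|F(t)|\le CL/Q_t+CL^6/p^2\qquad(t\ge2).$$
For $t=1$, the choice $\theta=1/p$ gives $|F(1)|\le C/p$. The terms $L^6/p^2$, the rounds with $Q_t=p^2$ and the rounds $t\le p$ together contribute at most $CL^6/p$.

In the remaining rounds $\Delta_t\le C/p$. Group them dyadically by $Q\le Q_t<2Q$, where $Q_0\le Q\le p^2$. Divide $[Q,2Q)$ into at most $2Q/Q_0$ pieces of length at most $Q_0$. Divide the range of $s$ into at most $2Qp^{-0.8}$ windows of length $p^{1.8}/Q$.

Suppose $t<t'$ lie in one window, and $k=Q_t$ and $k'=Q_{t'}$ lie in one piece. Put $j=k'(s_{t'}-s_t)/p\le2p^{0.8}$. Within the window $u_B^3$ changes by $O(p^{-1.6})$, and $|w_B^3-u_B^3|=O(p^{-1.9})$. By (15),
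$$w_B(t')-w_B(t)=(s_{t'}-s_t)\big[u_B(s_t)^3+O(L/Q_0)\big],$$
with the error measured in Euclidean norm. Since $\|k'w_B(t')-kw_B(t)\|\le2L$, Lemma 3 gives
$$c\min\big(|k'-k|+j,\sqrt p\big)\le2L+|k'-k|\,p^{-0.9}+CjLp^{-0.4}.$$
For small $c_0$ the right side is below $c\sqrt p$, so the minimum is its first argument. Absorbing the last two terms gives $j\le CL$, that is, $s_{t'}-s_t\le CLp/Q$.

One piece and one window thus carry total weight $\sum\Delta_t\le CLp/Q$. The whole dyadic group contributes at most
$$C\cdot\frac LQ\cdot\frac{Lp}Q\cdot\frac Q{Q_0}\cdot Qp^{-0.8}\le CL^2p^{-1.2}.$$
There are $O(L)$ groups, which proves the lemma. ∎

Compare (15) with $u'=u^3$ in the coordinates $\mu\ge2$. In one round the error is multiplied by at most
$$1+\Delta_t\big(3|u_\perp(s_t)|_\infty^2+CL^2p^{-1.4}\big).$$
It then increases by at most $\Delta_t|F(t)|+C\Delta_t^2L^6/p^2$. Since $u_\mu^2=(\ln|u_\mu|)'$, (14) bounds the product of all the multipliers by $CL^3$. By Lemma 6 the error is at most $CL^9/p$ up to and including $t_*$. So the third condition in (16) does not fail.

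For the first coordinate put $\tilde w(t)=w_1(t)-\sum_{t'<t}\Delta_{t'}F_1(t')$. By induction $\tilde w$ is increasing and at least $p^{-1/2}$, and
$$\tilde w(t+1)=\tilde w(t)+\Delta_t\tilde w(t)^3\big[1+O(p^{-0.4}+\tilde w(t)^2)\big].$$
Taking logarithms shows that $\sum_{t<t_*}\Delta_t\tilde w(t)^2\le CL$. Summing the increments of $\tilde w^{-2}$ then gives
$$\tilde w(t)^{-2}=2(s_*-s_t)+O(p^{0.6})\qquad(t\le t_*).$$
The left side is positive, so the second condition in (16) does not fail either.

Therefore $w_1(t_*)=b_0+o(1)$ and $s_{t_*}\sim s_*$. By (17),
$$\ln t_*=\big(1+O(b_0^2)\big)\frac p{4\beta_0\ln p}.\tag{18}$$
Before $t_*$ we have $|\hat A(t)|_\infty\le Cb_0$, so $T(b)\ge t_*$ when $b_0$ is small.

### 6.2. Formation of the crowd

Put
$$x_t=\frac{V_1(t)}{\sqrt{2\rho}\,|V_\perp(t)|},\qquad\chi_t=\frac{|V_\perp(t)|_3}{|V_\perp(t)|}\ge p^{-1/6}.$$
At $t_*$, $x_t$ is of order $b_0$ and $\chi_t=o(1)$. Fix $x'<x_*$ with $\rho\operatorname{erf}x'>b$. In this subsection constants may depend on $b_0$ and $x'$.

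Let $f_1(v)=\mathbb E\big|v_1\xi^1+\sqrt\rho\,|v_\perp|G\big|$, where $\xi^1$ is the first coordinate of $\xi$. Suppose $x_t\le x'+1$ and $\chi_t$ is small. On the ball of radius $\theta=\chi_t^{3/2}$ about $v(t)$, the Hessian of $f_1$ is bounded, and (5) gives $|f-f_1|\le C\chi_t^3$. The proof of (10), with $f_1$ in place of $f_0$, yields
$$\hat A(t)=\Big(\rho\operatorname{erf}x_t,\ R\,[g+\rho e^{-x_t^2}]\,\frac{V_\perp}{|V_\perp|}\Big)+O(\chi_t^{3/2}).$$
Consequently $\chi_{t+1}\le(1+C/t)\chi_t$, and
$$\ln x_{t+1}-\ln x_t=\frac{NR}{|V_\perp|}\big[\Psi(x_t)+O(\chi_t^{3/2}+1/t)\big].$$
The right side is at least $c/t$ until $x_t$ reaches $x'$. This therefore happens by time $Ct_*$, with $\chi_t$ still $o(1)$. At that moment $A^1>bN$.

Hence $t_*\le T(b)\le Ct_*$. Letting $b_0\to0$ in (18) gives the asymptotics of $\ln T(b)$. The profile changes at round $T(b)$, so $T_{\rm f}\ge T(b)$.

### 6.3. $g=0$ case

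Here $\Omega=0$ and $x'$ may be arbitrarily large. So by time $O(t_*)$ the ratio $\omega_t=|V_\perp|/V_1$ is below any prescribed small constant.

By (3) and (8), under the sign rule agent $i$ plays $\xi_i^1$ unless $|\xi_i\cdot V_\perp|>V_1/2$. By Lemma 1(a) there are at most $C\omega_t^2N$ such exceptions. Parts (a) and (c) of that lemma then give
$$\hat A(t)=e_1+O\big(\omega_t^{3/2}+\sqrt\alpha\big).$$
It follows that $\omega_{t+1}\le(1-c/t)\,\omega_t+C\sqrt\alpha/t$.

Once $t$ has grown by a further factor $p^C$, we have $\omega_t\le1/p$ for ever. Since $|\xi_i|=\sqrt p$, there are then no exceptions and the play is frozen. Thus $\ln T_{\rm f}\le\ln t_*+O(L)$, which completes the proof of Theorem 3. ∎

## 7. Conclusions and discussion

At small load, agents who start without bias approach the stationary states of the batch majority game very slowly. In the thermodynamic limit the logarithm of the relaxation time is of exact order $\alpha^{-1/2}$, for every $g<1$ and every $\eta\in[0,1]$. When $p$ is a fractional power of $N$, no polynomial bound on the freezing time is possible. The delay comes from the accumulated scores, since sequential improving moves stop in polynomial time on the same sample.

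The results also bear on the conditions for crowd effects listed in [1], one of which is an initial macroscopic bias. Lemma 5 supports this condition at fixed load, for any bounded number of rounds. Theorem 3 shows that for $g<2/3$ and $N\ge p^5$ a crowd forms without bias, but only after $\exp\Theta(p/\ln p)$ rounds.

Several questions remain open. The upper bound of Theorem 1 concerns approximate stationarity, and we have not determined how the time of exact freezing grows with $N$ at fixed $\alpha$. The exponent $M$ of Theorem 2 is not optimal in general, as Theorem 3 shows. The on-line game, and games with more than two strategies per agent, have not been treated.
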